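# Pruning a Decision Tree Without Reading It: Near-Optimal Generalization in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kearns and Mansour showed that one pass over a decision tree $T$, reading only the label counts at its nodes, finds a pruning that generalizes nearly as well as the best one. Their error bound depends on the size of the good pruning, but their running time depends on the size of $T$, which can be linear in the sample size $m$. We ask how much of $T$ must be examined or, equivalently, how much of it must ever be grown.

We give a randomized algorithm that competes with every pruning of $T$, with the error bound of structural risk minimization, and examines $\tilde O\big(\sqrt{m(s_{opt}+\bar\ell)}\big)$ nodes. Here $s_{opt}$ is the size of the best pruning and $\bar\ell$ is the average depth of the training examples, and the algorithm is told neither. This is optimal up to logarithmic factors. Deterministic algorithms and node-by-node stopping rules must examine $\tilde\Omega(m)$ nodes, even when the best pruning is a single leaf. Our main tool is a way of estimating the size of a cost-complexity pruning from a few small pieces of the tree.

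**Keywords:** Decision Trees, Pruning, Early Stopping, Model Selection, Sublinear Algorithms

## 1 Introduction

We study the cost of finding a good pruning of a decision tree $T$ that may have been grown from the very sample $S$ used to prune it. Since the work of Breiman et al. [7], the usual advice has been to grow a large tree and then cut it back, because a useless split may have valuable splits beneath it. On noisy data the large tree can have size linear in $m=|S|$ [8], and nearly all of it is discarded. Kearns and Mansour [10] proved that a single bottom-up pass has excess error controlled by the size and depth of the best pruning, however large $T$ is. If the guarantee does not depend on the size of $T$, must the work?

Our main result (Theorem 8) is that it need not. For trees built from a class of $n$ tests, our algorithm outputs a pruning $T^*$ that with high probability satisfies the *index of resolvability* bound [2]

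$$\epsilon(T^*)\le\min_{T'}\Big\{\epsilon(T')+O\Big(\sqrt{s(T')\log (n)/m}\Big)\Big\}.\tag{1}$$

Here $\epsilon$ is generalization error and $s(T')$ is the number of leaves of $T'$. The minimum is over all prunings of the full tree, including those the algorithm never sees. The algorithm examines $O(\sqrt{m s_{opt}/\log n})+\tilde O(\sqrt{m\bar\ell})$ nodes, and its running time is within a logarithmic factor of this bound. Both terms are necessary (Theorem 10). If we only wish to predict with such a pruning, without writing it down, the dependence on $s_{opt}$ disappears (Theorem 9).

The heart of the algorithm is a *stopping test*. Given a partially grown tree, it examines $\tilde O(\sqrt{m\bar\ell})$ further nodes and decides whether any pruning of the full tree could gain significantly from the part not yet grown. The test can be attached to any order of growth, so early stopping can be made as safe as growing and pruning, up to the constant in (1). Randomness is essential for this.

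Our measure of cost is the number of nodes examined. When the tree is stored with its counts, as in [10], this governs the time spent pruning. When the tree is grown on demand, it is the number of calls to the splitting routine. A routine that reads every example at a node still spends much of its time near the root, and we do not claim to save that time.

Several lines of earlier work bear on ours. The bound (1) is that of structural risk minimization, analyzed for pruning by Nobel [16] and more recently used by Leboeuf et al. [12]. The minimization can be done in quadratic time [6] or by searching the CART sequence [19], and the related size-constrained problem can be approximated in nearly linear time [1]. Penalties that can be smaller on unbalanced trees appear in [14, 20], and we do not try to match those. All of these methods read the whole tree.

The closest work comes from numerical analysis. Binev and DeVore [4] and Binev [3] grow a tree top-down so that it competes with every pruning of a prescribed size. We use Binev's rule, with sample counts in place of errors (Lemma 2). If $s_{opt}$ were known, it would already give the term $\sqrt{ms_{opt}}$. It does not say when to stop, and by Theorem 10 no deterministic rule can stop early. Stopping rules for regression trees have been analyzed relative to the best stopping time along the growth path [15] and under smoothness assumptions [21]. Neither benchmark is the set of all prunings of an arbitrary tree.

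Finally, we borrow from sublinear algorithms. Estimating the size of a tree from random paths goes back to Knuth [11], and Blanc et al. [5] use it for trees grown top-down. Estimating a solution's size from locally computed pieces is the method of Parnas and Ron [17], and spreading work across scales is due to Levin [13]. The new difficulty is that a node's survival under pruning depends on distant nodes that share the cost of its path. Lemmas 3 and 4 overcome it.

## 2 Framework and Preliminaries

The sample $S$ consists of $m$ independent draws from an unknown distribution on $X\times\{0,1\}$. The binary tree $T=T(S)$ may depend on $S$ in any way. It has at least one internal node, and its tests come from a fixed class of $n$ predicates, such as the variables of $\{0,1\}^n$.

For a node $v$, let $S_v$ be the set of examples reaching $v$, let $m_v=|S_v|$, and let $e_v$ be the number of them that carry the minority label. The *average depth* is $\bar\ell=\frac1m\sum_v m_v\ge1$, the sum being over internal nodes. The *gain* of an internal node with children $v0,v1$ is $g_v=e_v-e_{v0}-e_{v1}\ge0$. The gains in the subtree rooted at $v$ sum to at most $m_v$. We write $g(A)=\sum_{v\in A}g_v$, and likewise for other weights.

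We identify a pruning with its set $P$ of internal nodes. Prunings are thus the ancestor-closed sets of internal nodes of $T$, and they are closed under union and intersection. The pruning $P$ has $s(P)=|P|+1$ leaves, which carry majority labels (ties going to 0) unless we say otherwise. It makes $e(P)=e_{root}-g(P)$ training errors and has generalization error $\epsilon(P)$. Let $T_{opt}$ be a smallest pruning minimizing $\epsilon$, with error $\epsilon_{opt}$ and $s_{opt}$ leaves.

An algorithm accesses $T$ through *probes*. At a *visible* node it knows the two label counts and whether the node is a leaf. Initially only the root is visible. Probing a visible internal node reveals its test and makes its children visible. Every internal node of the output must have been probed. In running times, arithmetic has unit cost.

Fix $\delta\in(0,1/2)$ and put

$$L=\ln(16n/\delta),\qquad \mu=mL .$$

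There are at most $(8n)^s/4$ labeled trees with $s$ leaves. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every labeled tree $T'$ satisfies

$$\big|(\text{training errors of }T')-m\,\epsilon(T')\big|\le\sqrt{\mu\, s(T')}.\tag{2}$$

We need two known constructions. The first is cost-complexity pruning [7]. Fix weights $0\le w_v\le g_v$. For a *price* $\lambda>0$ and a pruning $F$, let $\mathrm{Opt}_\lambda(F)$ be a smallest pruning $P\subseteq F$ maximizing $w(P)-\lambda|P|$. One bottom-up pass over $F$ computes it.

**Lemma 1** *Let $Q=\mathrm{Opt}_\lambda(F)$.*

*(a) For every pruning $P\subseteq F$, we have $w(P\setminus Q)\le\lambda|P\setminus Q|$.*

*(b) For every pruning $P$, we have $w(Q\setminus P)\ge\lambda|Q\setminus P|$, strictly if $Q\setminus P\neq\emptyset$.*

*(c) If $F\subseteq F'$ and $\lambda'\le\lambda$, then $Q\subseteq\mathrm{Opt}_{\lambda'}(F')$.*

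**Proof:** For (a), compare $Q$ with $P\cup Q$. For (b), compare $Q$ with $P\cap Q$. For (c), suppose that $M=Q\setminus\mathrm{Opt}_{\lambda'}(F')$ is nonempty. Then (b) gives $w(M)>\lambda|M|$, while (a) for $\mathrm{Opt}_{\lambda'}(F')$ gives $w(M)\le\lambda'|M|$. □

The second construction follows Binev [3]. Let $h(v)=\sum_u 1/m_u$, summed over $v$ and its ancestors, with $1/0=\infty$. The *harmonic tree* $H_\lambda$ consists of the internal nodes with $h(v)\le1/\lambda$. It is a pruning, and it can be found with $|H_\lambda|$ probes.

**Lemma 2** *(a) For every set $I$ of examples, $\sum_{v\in H_\lambda}|S_v\cap I|/m_v\le|I|/\lambda$. In particular, at most $|I|/\lambda$ nodes of $H_\lambda$ have $S_v\subseteq I$, and $|H_\lambda|\le m/\lambda$.*

*(b) For every pruning $P$, we have $g(P\setminus H_\lambda)\le\lambda|P|$.*

**Proof:** (a) Each example in $I$ contributes $h(v)\le1/\lambda$, where $v$ is the deepest node of $H_\lambda$ that it reaches, if there is one.

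(b) Let $V$ be the set of topmost nodes of $P\setminus H_\lambda$ with $m_v>0$. Then

$$g(P\setminus H_\lambda)\le\sum_{v\in V}m_v\le\lambda\sum_{v\in V}m_vh(v).$$

Expanding $h(v)$, each $u\in P$ collects $m_v/m_u$ from the nodes $v\in V$ at or below it. These nodes have disjoint samples, so $u$ collects at most 1. □

## 3 Description of the Pruning Algorithm

We use the parameters

$$\theta=4\sqrt\mu,\qquad t_\lambda=\theta^2/\lambda^2,\qquad r=\lceil\log_2m\rceil+2,\qquad b=\ln(r^2/\delta).$$

The user may supply any *growth order*, such as breadth-first order. This is a sequence of probes that exhausts $T$ and is chosen without reference to our coins. The algorithm works in stages $N=1,2,4,\ldots$. At stage $N$ it probes

$$E_N=\{\text{the first }N\text{ nodes of the growth order}\}\cup H_{m/N},$$

which has at most $2N$ nodes. It then applies the stopping test to $E=E_N$.

Once the test says to stop, the algorithm computes $\mathrm{Opt}_\lambda(E)$ with weights $g$ for $\lambda=\sqrt\mu/2^i$, $0\le i\le r$. Among these prunings it outputs the one, $T^*$, that minimizes $e(P)+\sqrt{\mu s(P)}$.

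The test concerns only the gains that $E$ has missed. It uses the weights $w_v=0$ for $v\in E$ and $w_v=g_v$ otherwise. With these weights, define

$$k(\lambda)=|\mathrm{Opt}_\lambda(T)|.$$

By (2), a pruning with $k$ splits can gain only about $\sqrt{\mu k}$ by fitting noise. So noise alone pays for at most about $t_\lambda$ splits at price $\lambda$. For each power of two $\lambda\in[1,m]$, the test computes a rough estimate $\hat Y_\lambda$ of $k(\lambda)$. We say that $\lambda$ *fires* if $\hat Y_\lambda>2t_\lambda$. The algorithm stops when no price fires.

To describe the estimate, fix $\lambda$ and write $H=H_\lambda$ and $t=t_\lambda$. Imagine the examples numbered $0,\ldots,m-1$ in the left-to-right order of the leaves they reach. Each $S_v$ is then an interval, whose endpoints can be computed from the counts on the way down to $v$.

Draw $\tau$ uniformly from $\{0,\ldots,2^{r-2}-1\}$. For $0\le j<r$, the *windows of level $j$* are the classes of examples $i$ that share a value of $\lfloor(i+\tau)/2^j\rfloor$. Windows of level 0 are singletons, and the one window of level $r-1$ is the whole sample. A window of positive level is the union of one or two *children* at the level below. Windows of different levels are treated as distinct.

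For a window $I$, let $H[I]$ consist of the nodes of $H$ whose intervals meet $I$. Let $\partial I\subseteq H[I]$ consist of those whose intervals are not contained in $I$. Both sets are prunings, and each can be found by probing only its own nodes. Put $Q_I=\mathrm{Opt}_\lambda(H[I])$. With $J$ ranging over the children of $I$, define

$$Z_I=\sum_{v\in Q_I}\frac{|S_v\cap I|}{m_v}-\sum_J\sum_{v\in Q_J}\frac{|S_v\cap J|}{m_v},\qquad c_I=\min\Big\{\frac{|I|}{\lambda},\;1+2\sum_J|\partial J|\Big\}.$$

Informally, $Z_I$ counts the nodes that become worth keeping when the children of $I$ are considered together. The estimate is formed in three steps.

1. *Nominate* each window independently with probability $p_I=\min\{1,3b|I|/(\lambda t)\}$. For each nominated $I$, probe the sets $\partial J$ of its children and compute $c_I$.
2. *Select* each nominated window with probability $q_I/p_I$, where $q_I=\min\{1,3bc_I/t\}\le p_I$. For each selected $I$, probe $H[I]$.
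3. Return $\hat Y_\lambda=\sum_{I\text{ selected}}\min\{Z_I,c_I\}/q_I$.

We charge $1+\sum_J|\partial J|$ units of *work* for a nomination and $|H[I]|$ units for a selection. As soon as the work exceeds $m/\lambda$, we abandon sampling, probe all of $H$, and return $\hat Y_\lambda=|\mathrm{Opt}_\lambda(H)|$.

The same coins are used at every stage. Steps 1 and 2 do not involve the weights, so their probes are paid for only once. Also, once $N\ge m$ the weights vanish on every $H_\lambda$ with $\lambda\ge1$, and no price fires. There are therefore at most $r$ stages.

The analysis has two parts. Section 4 shows that the estimates are accurate and cheap. Section 5 shows that stopping is safe when no price fires, and that this happens early.

## 4 Local Estimates of the Size of a Pruning

By Lemma 1(c), every node kept in a window is also kept in the whole tree. The converse fails, since a node may survive only because nodes outside the window help pay for its path. But this help can do no more than pay for $\partial I$. Halving the price makes up for it, with few exceptions.

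Throughout this section the weights and $\lambda\ge1$ are fixed, and $P=\mathrm{Opt}_{2\lambda}(H)$.

**Lemma 3** *For every window $I$, at most $2|\partial I|$ nodes of $P\cap H[I]$ lie outside $Q_I$.*

**Proof:** Let $M=(P\cap H[I])\setminus Q_I$ and $M'=M\setminus\partial I$. Suppose that $u\in P$ is a descendant of $v\in M'$. Then $\emptyset\ne S_u\subseteq S_v\subseteq I$, and $u\notin Q_I$ because $v\notin Q_I$. So $u\in M'$.

Hence $P\setminus M'$ is a pruning, and Lemma 1(b) for $P$ gives $w(M')\ge2\lambda|M'|$. Lemma 1(a) for $Q_I$ gives $w(M)\le\lambda|M|$. As the weights are nonnegative,

$$2|M'|\le|M|\le|M'|+|\partial I|.$$

Thus $|M'|\le|\partial I|$ and $|M|\le2|\partial I|$. □

A single $Z_I$ can be very large, which would ruin a sampling estimate. The next lemma shows that truncating it at $c_I$ is harmless.

**Lemma 4** *For every $\tau$, each $Z_I$ is nonnegative, and $Y=\sum_I\min\{Z_I,c_I\}$ satisfies*

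$$\tfrac12k(4\lambda)\le Y\le|\mathrm{Opt}_\lambda(H)|\le k(\lambda).$$

**Proof:** Give mass $1/m_v$ to each pair $(v,i)$ with $v\in H$ and $i\in S_v$, so that each node has total mass 1. Assign the pair to the lowest-level window $I\ni i$ with $v\in Q_I$, if there is one.

By Lemma 1(c), the sets $Q_I$ increase along the chain of windows containing $i$, ending with $\mathrm{Opt}_\lambda(H)$. So $Z_I$ is exactly the mass assigned to $I$, and $\sum_IZ_I=|\mathrm{Opt}_\lambda(H)|\le k(\lambda)$. This proves the upper bounds.

Let $Z'_I\le Z_I$ be the mass assigned to $I$ from pairs with $v\in P$. Since $P\subseteq\mathrm{Opt}_\lambda(H)$, we have $\sum_IZ'_I=|P|$. Lemma 2(a) gives $Z'_I\le|I|/\lambda$, which equals $c_I$ at level 0. At a higher level, each pair counted in $Z'_I$ has $v\in(P\cap H[J])\setminus Q_J$ for some child $J$. Lemma 3 then gives $Z'_I\le2\sum_J|\partial J|$. So $Z_I'\le c_I$ in all cases, and $Y\ge|P|$.

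Finally, let $P'=\mathrm{Opt}_{4\lambda}(T)$. By Lemmas 1(b), 1(a) and 2(b),

$$4\lambda|P'\setminus P|\le w\big((P'\cap H)\setminus P\big)+w(P'\setminus H)\le2\lambda|P'\setminus P|+\lambda|P'|.$$

Thus $|P'\setminus P|\le|P'|/2$, and $|P|\ge k(4\lambda)/2$. □

We say that the price $\lambda$ *errs* if it fires although $k(\lambda)\le t_\lambda$, or fails to fire although $k(4\lambda)\ge8t_\lambda$.

**Lemma 5** *For fixed $S$, $T$ and weights, each price errs with probability at most $\delta/r^2$. The expected number of nodes probed by the test, over all prices, is at most $7\sqrt{m\bar\ell\, rb/L}$.*

**Proof:** By Lemma 4, the value $|\mathrm{Opt}_\lambda(H)|$ never causes an error. It therefore suffices to analyze the sampling as if it were never abandoned.

Condition on $\tau$. Then $W=3b\hat Y_\lambda/t$ has mean $3bY/t$. It is a sum of independent variables in $[0,1]$, once the constant terms with $q_I=1$ are cut into pieces. The Chernoff bounds state that $\Pr[W>2a]\le e^{-a/3}$ for $a\ge\mathbf EW$, and that $\Pr[W\le\mathbf EW/2]\le e^{-\mathbf EW/8}$.

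If $k(\lambda)\le t$, then $Y\le t$, and the price fires with probability at most $e^{-b}=\delta/r^2$. If $k(4\lambda)\ge8t$, then $Y\ge4t$, and it fails to fire with probability at most $e^{-12b/8}\le\delta/r^2$.

We turn to the cost. By Lemma 2(a), $|H[I]|\le|I|/\lambda+|\partial I|$. Given $\tau$, the expected work on $I$ is therefore at most

$$p_I\Big(1+\sum_J|\partial J|+|\partial I|\Big)+q_I\frac{|I|}\lambda\le\frac{3b|I|}{\lambda t}\Big(2+3\sum_J|\partial J|+|\partial I|\Big).\tag{3}$$

The interval of a node $v\in H$ has $m_v-1$ gaps between consecutive examples. Each gap separates two windows of level $j$ with probability at most $2^{-j}$. If $v\in\partial I$, then $I$ borders such a separating gap. Hence

$$\mathbf E\sum_{I\text{ of level }j}|\partial I|\le2m\bar\ell\,2^{-j}.$$

Since $|I|\le2^j$, the sum of (3) over one level has expectation at most

$$\frac{3b}{\lambda t}\big(2m+12m\bar\ell+2m\bar\ell\big)\le\frac{48\,b\,m\bar\ell\,\lambda}{\theta^2}.$$

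So the expected work at price $\lambda$ is at most $m\lambda/\lambda_0^2$, where $\lambda_0=\theta/\sqrt{48rb\bar\ell}$.

The number of nodes probed at this price is at most the smaller of the work and $m/\lambda$. Summing two geometric series over the powers of two gives

$$\sum_\lambda\min\Big\{\frac m\lambda,\frac{m\lambda}{\lambda_0^2}\Big\}\le\frac{4m}{\lambda_0}\le7\sqrt{m\bar\ell\,rb/L}.\qquad\square$$

The same sum bounds the expected running time of one test, up to a constant factor and an additive $O(r^2)$. Indeed, $Z_I$ takes at most three bottom-up passes within $H[I]$. All windows of a level but the first and last share one value of $p_I$, so we can skip directly from one nomination to the next.

## 5 Analysis of the Pruning Algorithm

We first show that bounds on the sizes $k(\cdot)$ bound the weight of every pruning. Powers of two may now have negative exponents.

**Lemma 6** *Let $\beta$ be a power of two, and suppose that $k(\alpha)\le(12\theta/\alpha)^2$ for every power of two $\alpha<\beta$. Then every pruning $P$ satisfies $w(P\setminus\mathrm{Opt}_\beta(T))\le60\,\theta\sqrt{|P|}$.*

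**Proof:** Write $a=12\theta$ and $O_\alpha=\mathrm{Opt}_\alpha(T)$. For nonempty $P$, let $\alpha$ be the power of two in $[a/\sqrt{|P|},\,2a/\sqrt{|P|})$. If $\alpha\ge\beta$, Lemma 1(a) gives $w(P\setminus O_\beta)\le\alpha|P|\le2a\sqrt{|P|}$.

Otherwise, let $\gamma$ range over the powers of two in $[\alpha,\beta)$. Lemma 1(a) gives

$$w(P\setminus O_\beta)\le w(P\setminus O_\alpha)+\sum_\gamma w(O_\gamma\setminus O_{2\gamma})\le\alpha|P|+\sum_\gamma2\gamma\,k(\gamma).$$

The right side is at most $\alpha|P|+4a^2/\alpha\le5a\sqrt{|P|}$. □

The test supplies the hypothesis of Lemma 6. If $\lambda$ neither errs nor fires, then for $\alpha=4\lambda$,

$$k(\alpha)\le128\,\theta^2/\alpha^2.\tag{4}$$

For $\alpha\le2$, (4) always holds, because Lemma 1(b) gives $k(\alpha)\le m/\alpha$. The same lemma shows that $\mathrm{Opt}_\beta(T)=\emptyset$ for $\beta\ge m$. Taking $\beta\in[m,2m)$, we conclude that if the algorithm stops at $E$ and no price errs, then

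$$g(P\setminus E)\le60\,\theta\sqrt{|P|}\quad\text{for every pruning }P.\tag{5}$$

Next we show that the algorithm stops early. Let $N_{opt}$ be the number of steps the growth order needs to cover $T_{opt}$, and let

$$\rho=\min_Q\Big\{\epsilon(Q)-\epsilon_{opt}+\sqrt{s(Q)L/m}\Big\}\le\sqrt{s_{opt}L/m}$$

be the index of resolvability, the minimum being over prunings.

**Lemma 7** *Suppose that (2) holds and $N\ge\min\{N_{opt},\,m\rho/L\}$. Then at stage $N$ we have $k(\lambda)\le t_\lambda$ for every $\lambda$.*

**Proof:** It suffices to show that $g(P\setminus E_N)\le\theta\sqrt{|P|}$ for every nonempty pruning $P$. Applying this to $\mathrm{Opt}_\lambda(T)$ and using Lemma 1(b) then gives $\lambda k(\lambda)\le\theta\sqrt{k(\lambda)}$.

Like $e$, the function $\epsilon$ is a constant plus a sum over internal nodes. So for any pruning $Q$,

$$\epsilon(P\cap Q)-\epsilon(P)=\epsilon(Q)-\epsilon(P\cup Q)\le\epsilon(Q)-\epsilon_{opt}.$$

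Using (2) twice, and $s(P)\le2|P|$, we get

$$g(P\setminus Q)=e(P\cap Q)-e(P)\le m(\epsilon(Q)-\epsilon_{opt})+3\sqrt{\mu|P|}.\tag{6}$$

If $N\ge N_{opt}$, then $E_N\supseteq T_{opt}$, and (6) with $Q=T_{opt}$ finishes the proof.

If instead $N\ge m\rho/L$, let $Q$ attain $\rho$. Put $\sigma=(m\rho)^2/\mu\ge s(Q)$ and $\alpha=\sqrt{\mu/\sigma}=L/\rho$, so that $E_N\supseteq H_\alpha$. When $|P|\le\sigma$, Lemma 2(b) gives $g(P\setminus H_\alpha)\le\sqrt{\mu|P|}$. In particular, $g(Q\setminus H_\alpha)\le\sqrt{\mu s(Q)}$. When $|P|>\sigma$, we combine this with (6):

$$g(P\setminus H_\alpha)\le g(P\setminus Q)+g(Q\setminus H_\alpha)\le m\rho+3\sqrt{\mu|P|}\le\theta\sqrt{|P|}.\qquad\square$$

The sets $E_N$ do not depend on our coins, and there are at most $r^2$ pairs of a stage and a price. So with probability at least $1-2\delta$, (2) holds and no price ever errs. Assume this from now on.

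Let $E$ be the set at which the algorithm stops. Let $T'$ be a pruning $P$ with arbitrary leaf labels, and put $s=s(P\cap E)\le4m+1$. One of the final passes uses a price $\lambda$ between $\frac12\sqrt{\mu/s}$ and $\sqrt{\mu/s}$. Its result $Q$ satisfies

$$e(Q)+\sqrt{\mu s(Q)}\le e(Q)+\lambda s(Q)+\frac\mu{4\lambda}\le e(P\cap E)+\lambda s+\frac{\mu}{4\lambda}\le e(P\cap E)+2\sqrt{\mu s}.$$

By (5), $e(P\cap E)\le e(P)+240\sqrt{\mu s(P)}$. Majority labels minimize the training error, so (2) gives $e(P)\le m\epsilon(T')+\sqrt{\mu s(P)}$. It also gives $m\epsilon(T^*)\le e(T^*)+\sqrt{\mu s(T^*)}$, and by the choice of $T^*$ this is at most $e(Q)+\sqrt{\mu s(Q)}$. Together with Lemmas 5 and 7, these inequalities prove our main theorem. We have not tried to optimize its constants.

**Theorem 8** *Let $S$ be a random sample of size $m$, let $T=T(S)$ be any decision tree, and let $L=\ln(16n/\delta)$. With probability at least $1-2\delta$, the output of the algorithm satisfies*

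$$\epsilon(T^*)\le\min_{T'}\Big\{\epsilon(T')+243\sqrt{s(T')L/m}\Big\},$$

*where $T'$ ranges over all prunings of $T$ with arbitrary leaf labels, and the growth stages probe at most*

$$4\min\{N_{opt},\,m\rho/L\}+2\;\le\;4\sqrt{m\,s_{opt}/L}+2$$

*nodes. For every $S$, the stopping tests together probe an expected number of nodes that is*

$$O\Big(\sqrt{m\,\bar\ell\,\log (m)\log(\log (m)/\delta)/L}\Big).$$

Apart from computing the growth order, the running time is at most $O(\log m)$ times the sum of these two bounds, plus $O(\log^3m)$.

For example, suppose that $\bar\ell=O(\log m)$, that $n\ge\log_2m$, and that $T_{opt}$ is a complete binary tree. With breadth-first growth the algorithm makes $O(s_{opt}+\sqrt m\log m)$ probes.

## 6 A Local Prediction Result

When $s_{opt}$ is nearly $m$, the bound of Theorem 8 is nearly linear. Often, however, we only need the predictions of a pruning at certain inputs, as in lazy decision trees [9] and local computation algorithms [18]. These can be obtained at a cost that does not involve $s_{opt}$. Let $\ell_x$ be the number of internal nodes on the path of $x$ in $T$.

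**Theorem 9** *One run of the stopping test determines a pruning $\tilde T$ that, with probability at least $1-2\delta$, satisfies*

$$\epsilon(\tilde T)\le\min_{T'}\Big\{\epsilon(T')+O\Big(\sqrt{s(T')L/m}\Big)\Big\}.$$

*For any input $x$, the prediction $\tilde T(x)$ can be computed with $\ell_x+O(\sqrt{m\ell_x/L})$ further probes.*

**Proof:** Run the test with $E=\emptyset$, so that $w=g$. If no price fires, let $\tilde T$ be a single leaf. The error bound then follows from (5) and (2).

Otherwise let $\lambda$ be the smallest price that fires, and put

$$t=t_\lambda,\qquad\Phi(P)=e(P)+\tfrac\lambda2|P|,\qquad U=H_{16m/t},\qquad F=H_{\lambda/2^{14}}.$$

Let $\tilde T$ be the smallest minimizer of $\Phi$ among the prunings $P$ with $U\subseteq P\subseteq U\cup F$.

This minimization separates over the leaves of $U$. To predict at $x$, follow its path to the first node $v\notin U$. If $v$ is internal and $m_v>0$, make one bottom-up pass over the nodes of $F$ at or below $v$. By Lemma 2(a) there are at most $2^{14}m_v/\lambda$ of them. Since $t/(16m)<h(v)\le\ell_x/m_v$, we have

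$$m_v\le\min\{m,16m\ell_x/t\}\le4m\sqrt{\ell_x/t}.$$

The pass therefore costs $O(m\sqrt{\ell_x}/\theta)=O(\sqrt{m\ell_x/L})$ probes.

For the error bound, assume that (2) holds and no price errs. Then $k(\lambda)>t$, and (4) holds for all powers of two $\alpha\le2\lambda$. In particular, $Q=\mathrm{Opt}_{\lambda/2}(T)$ has $|Q|\le512t$. Comparing $\tilde T$ with $U\cup(Q\cap F)$ and using Lemma 2,

$$\Phi(\tilde T)\le\Phi(Q)+g(Q\setminus F)+\tfrac\lambda2|U|\le\Phi(Q)+\lambda t/16 .$$

Also $\sqrt{\mu s(\tilde T)}\le\sqrt\mu+\frac\lambda2|\tilde T|+\frac\mu{2\lambda}$, and $\frac{\mu}{2\lambda}=\lambda t/32$. So (2) gives

$$m\epsilon(\tilde T)\le\Phi(Q)+\lambda t/4+\sqrt\mu .\tag{7}$$

Now let $P$ be any pruning. Suppose first that $|P|\le t/4$, and let $Q'=\mathrm{Opt}_\lambda(T)$, so that $|Q'\setminus P|\ge3t/4$. Since $Q$ minimizes $\Phi$, Lemma 1(b) gives

$$\Phi(Q)\le\Phi(P\cup Q')\le e(P)+\tfrac\lambda2\big(|P|-|Q'\setminus P|\big)\le e(P)-\lambda t/4 .$$

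If instead $|P|>t/4$, then $\lambda t=\theta\sqrt t\le2\theta\sqrt{|P|}$. Lemma 6 with $\beta=\lambda/2$ gives

$$\Phi(Q)\le e(P)+g(P\setminus Q)+256\lambda t\le e(P)+O\big(\theta\sqrt{|P|}\big).$$

In both cases the right side of (7) is at most $e(P)+O(\sqrt{\mu s(P)})$. One more use of (2) completes the proof. □

## 7 Lower Bounds

Let $A\ge1$, and take the tests to be the variables of $\{0,1\}^n$. Call an algorithm *$A$-resolvable* if, for every distribution and every rule $T(S)$, with probability at least $2/3$ its output satisfies

$$\epsilon(T^*)\le\min_{T'}\Big\{\epsilon(T')+\sqrt{A\,s(T')/m}\Big\}.$$

Both $T^*$ and $T'$ may have arbitrary leaf labels. With $\delta=1/6$, our algorithm is $A$-resolvable for some $A=O(\log n)$.

Call an algorithm *node-by-node* if its decision to probe a visible node depends only on $S$, the tests and branches on the path to that node, and its coins. This covers depth limits, minimum leaf sizes, and thresholds on impurity decrease or statistical significance.

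**Theorem 10** *Let $\kappa=m/A$, and let $\ell$ and $s$ be integers with $2\log_2m\le\ell<n$ and $\ell<s\le\kappa/256$. For every $A$-resolvable algorithm, even one given $S$ and the distribution for free, there are instances of depth at most $\ell$ on which*

*(a) $s_{opt}=1$ and the expected number of probes is $\Omega(\sqrt{\kappa\ell})$;*

*(b) $s_{opt}\le s$ and the expected number of probes is $\Omega(\sqrt{\kappa s})$;*

*(c) $s_{opt}=1$ and the expected number of probes is $\Omega(\kappa)$, if the algorithm is deterministic or node-by-node.*

**Proof:** Let $K=2^d\le m$. The variables $x_1,\ldots,x_d,z,z'$ are independent fair bits, and the label is $z$. Independently, the vector $u$ of $\ell-d-1$ further variables is zero with probability $1/2$, and is otherwise a random unit vector.

The tree begins with the complete tree on $x_1,\ldots,x_d$, whose $K$ leaves we call *cells*. Below each cell, a chain tests the coordinates of $u$ in turn and exits to a leaf on seeing a 1. The chain finishes at an *end node*, whose children are leaves. For a set $C$ of cells, let $T_C$ be the tree whose end nodes test $z$ in the cells of $C$ and $z'$ elsewhere.

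A pruning containing $j$ end nodes of $C$ has error $\frac12-\frac j{4K}$ with the best labels. No other split affects the error, so $s_{opt}\le|C|\ell+1$. Probing an end node takes $\ell-d\ge\ell/2$ probes within its cell.

(a) Let $K$ be the largest power of two not exceeding $\frac18\sqrt{\kappa/\ell}$. For any cell $c$, the tree $T_{\{c\}}$ has a pruning with $\ell+1$ leaves whose advantage over $\frac12$ is $\frac1{4K}>\sqrt{(\ell+1)/\kappa}$. So on $T_{\{c\}}$ the algorithm probes the end node of $c$ with probability at least $2/3$.

Until that probe, its run is the same as on $T_\emptyset$. On $T_\emptyset$ it therefore probes each end node with probability at least $2/3$. Its expected cost there is at least $K\ell/3=\Omega(\sqrt{\kappa\ell})$.

(b) Let $j=\lfloor(s-1)/\ell\rfloor\ge s/(2\ell)$. Let $K$ be the largest power of two not exceeding $\frac j8\sqrt{\kappa/s}$, so that $j\le K\le m$. Choose $C$ uniformly among the sets of $j$ cells. Since $\sqrt{s/\kappa}\le\frac j{8K}$, the algorithm must probe at least $j/2$ end nodes of $C$ with probability at least $2/3$.

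By symmetry, the first $\lfloor K/6\rfloor$ end nodes probed include at most $j/6$ from $C$ in expectation. So they include $j/2$ or more with probability at most $1/3$. With probability at least $1/3$, then, more than $K/6$ end nodes are probed. For some $C$ the expected cost is thus at least $K\ell/36=\Omega(\sqrt{\kappa s})$.

(c) Omit the chains, so that each end node of $C$ lowers the error by $\frac1{2K}$. Let $K$ be the largest power of two not exceeding $\kappa/64$. The whole tree has $2K$ leaves, and $\sqrt{2K/\kappa}<1/4$.

For a deterministic algorithm, let $C(S)$ be the set of cells whose end nodes it leaves unprobed on $T_\emptyset$. On the tree $T(S)=T_{C(S)}$ its run is the same, and its output has error $1/2$. If $|C(S)|\ge K/2$, the whole tree has error at most $1/4$ with the best labels, and the guarantee fails. So with probability at least $2/3$ the algorithm probes more than $K/2$ end nodes of $T_\emptyset$.

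A node-by-node algorithm must probe more than $K/2$ end nodes, with probability at least $2/3$, when $C$ contains every cell. Its decisions do not depend on the tests at the end nodes, so it does the same on $T_\emptyset$. □

For constant $\delta$, part (b) matches the cost of the growth stages in Theorem 8 up to a constant factor. Part (a) matches the cost of the stopping test up to a factor $O(\sqrt{\log m\log\log m})$. We do not know whether this factor can be removed, or whether the cost per prediction in Theorem 9 is optimal.
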